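# The Computational Query Complexity of Tree Automata and Horn Theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decatur, Goldreich and Ron showed that, if one-way functions exist, an efficient learner may need polynomially more information than an unrestricted one. Their concept classes were designed for this purpose. We show that the same assumption gives such gaps for classical problems of query learning, and that it determines their exponents.

Deterministic tree automata with $n$ states and arity $r\ge2$ can be learned from $O(n^r\log n)$ examples in unlimited time. Algorithms in the style of Angluin run in polynomial time but make $O(n^{r+1})$ membership queries. We prove that no polynomial-time learner can lower the exponent $r+1$, even if it is randomized, may output any hypothesis, and receives random examples for free. One-way functions suffice when inputs may share subtrees. For explicitly written trees we use pseudorandom functions in $\mathcal{NC}^1$.

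From one-way functions we also obtain a tight gap for ordered Horn theories learned from entailment, and arbitrarily large polynomial gaps for intersections of tree automata.

KEYWORDS: Query Learning, Information–Computation Gaps, Tree Automata, Horn Theories, One-Way Functions.

## 1 Introduction

PERSPECTIVE AND MOTIVATION. Angluin's algorithm [Ang87] and its descendants use far more information than is needed to identify their target. To find where one transition of an automaton leads, they may compare it with each of the $n$ known states. They thus spend $n$ queries on a table entry of $\log n$ bits. Decatur, Goldreich and Ron [DGR97] cited the extra queries of Angluin's algorithm as an apparent tradeoff between time and information. They proved that such tradeoffs exist if one-way functions do, using concepts that contain a pseudorandom function together with an encoding of its seed. This left open whether the classes that learning algorithms actually address behave in the same way.

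Later work follows two lines. The first keeps general assumptions and builds special classes. It includes the results of Servedio [Ser00], of Shalev-Shwartz, Shamir and Tromer [SST12], and the tradeoffs from NP-hardness of Blanc, Koch, Strassle and Tan [BKST25]. The second treats natural classes under assumptions about specific average-case problems, such as refuting random formulas [DLS13] or breaking local pseudorandom generators [DV21].

There are also unconditional lower bounds for automata learning [BDGW94, KGV23, MW15]. Being information theoretic, such bounds cannot apply once the learner holds a random sample large enough for Occam's Razor.

In this work the classes are natural, the assumption is that of [DGR97], and the upper and lower exponents agree. We know of no earlier polynomial gap with all three properties.

SUMMARY OF RESULTS. A *learner* receives labeled examples from an unknown distribution and may make membership queries. With probability $9/10$ it must output a hypothesis of error at most $1/10$. Its *cost* is the number of examples plus the number of queries. Adapting the notation of [DGR97], we write $\mathrm{ITQC}(\mathcal C;n)$ for the least cost of learning $\mathcal C$. We write $\mathrm{CQC}(\mathcal C;n)$ for the cost when the learner and its hypothesis must run in polynomial time.

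**Definition 1.1** (required queries): *A class* requires $n^{c-o(1)}$ queries *if, for every $\delta>0$, no polynomial-time learner for it makes only $O(n^{c-\delta})$ membership queries, however many examples it draws.*

Fix a constant $r\ge2$. A *term* is built from the constants $0,1$ and a symbol $f$ of arity $r$. A (deterministic, bottom-up) *tree automaton* consists of a set $S$ of states, a state for each constant, a table $S^r\to S$ interpreting $f$, and a set of accepting states. It accepts the terms that evaluate to an accepting state. Let $\mathcal T_r$ be the class of these automata with at most $n$ states. Examples have at most $n$ nodes, and queries may have any size.

Terms may be written as trees, or as directed acyclic graphs (DAGs) in which equal subterms can be shared, as in [MW15].

**Theorem 1.1** (tree automata): *For every $r\ge2$:*

1. *In either representation, $\mathrm{ITQC}(\mathcal T_r;n)$ is $\Omega(n^r)$ and $O(n^r\log n)$, and $\mathrm{CQC}(\mathcal T_r;n)=O(n^{r+1})$.*
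2. *If one-way functions exist, then $\mathcal T_r$ on DAGs requires $n^{r+1-o(1)}$ queries.*
3. *If pseudorandom functions exist in $\mathcal{NC}^1$, then the same holds on trees.*

The hypothesis of Item 3 follows from the hardness of factoring Blum integers, or from the Decisional Diffie–Hellman assumption [NR04]. The case $r=2$ underlies the learning of context-free grammars from structural data [Sak90]. There, $\tilde O(n^2)$ examples carry enough information, but efficient learning is cubic.

We next consider learning Horn theories from entailment [FP93]. The variables are $1,\dots,n$, and $\bot$ denotes falsehood. A *clause* $A\to v$ has a set of variables $A$ as its body, and a variable or $\bot$ as its head. A theory is a set of clauses, and it labels a clause by $1$ if it entails it. The theory is *ordered* if each head other than $\bot$ is larger than all variables in its body. Let $\mathcal H_r$ be the class of ordered theories with at most $n^r$ clauses, each with at most $r\log_2 n$ body variables.

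**Theorem 1.2** (Horn theories): *For every $r\ge2$, $\mathrm{ITQC}(\mathcal H_r;n)=O(n^r\log^2n)$ and $\mathrm{CQC}(\mathcal H_r;n)=O(n^{r+1}\log n)$. If one-way functions exist, then $\mathcal H_r$ requires $n^{r+1-o(1)}$ queries.*

The lower bound applies in particular to learners for general Horn theories. Finally, the gap can be any fixed power of $n$.

**Theorem 1.3** (arbitrary gaps): *For a constant $k$, let $\mathcal I_k$ consist of the intersections of $k$ automata from $\mathcal T_2$, on DAGs. Then $\mathrm{ITQC}(\mathcal I_k;n)=O(n^2\log n)$ and $\mathrm{CQC}(\mathcal I_k;n)=O(n^{3k})$. If one-way functions exist, then $\mathcal I_k$ requires $n^{k+2-o(1)}$ queries.*

| Class | ITQC, at most | CQC, at least | CQC, at most |
|---|---|---|---|
| $\mathcal T_r$ and $\mathcal H_r$ | $n^r$ | $n^{r+1}$ | $n^{r+1}$ |
| $\mathcal I_k$ | $n^2$ | $n^{k+2}$ | $n^{3k}$ |

Figure 1: The three theorems, ignoring factors of $n^{o(1)}$.

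SCOPE OF THE BOUNDS. The upper bounds hold for all distributions. Each lower bound holds for one fixed, efficiently samplable distribution known to the learner. Equivalence queries can be simulated with random examples [Ang87], so polynomially many of them do not help either. Some assumption is necessary: if $\mathcal{NP}\subseteq\mathcal{BPP}$, consistent hypotheses can be found efficiently and the polynomial gaps disappear.

The method does not cover automata on words ($r=1$), the example named in [DGR97]. Section 3.1 explains why. Also, our distributions are uniform over structured sets of instances, and not over all instances as in [DGR97].

TECHNIQUES. We fill almost the whole description of the target with independent keys of a pseudorandom function. An example names one key and one input. Queries of a different form could expose the inner steps of the evaluation, and hence the key. We therefore guard each key with its own random *lock*, which such a query passes with probability about $1/n$. Locks have no effect on the labels of examples, so no sample reveals anything about them. The learner must open a constant fraction of roughly $n^r$ locks, at roughly $n$ queries each.

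Presenting an input many times so that an automaton can evaluate a circuit goes back to Pitt and Warmuth [PW90] and Kearns and Valiant [KV94]. Neutralizing queries by authentication is due to Angluin and Kharitonov [AK95]. The locks for automata are universal hash functions in the style of [CW79]. Making a seed recoverable, but expensive, is the idea of [DGR97]. What we add is a way to fit nearly $n^r$ independent locks, each of strength nearly $n$, into one ordinary automaton or theory. The upper bounds use standard methods and are included to make tightness checkable.

ORGANIZATION. Section 2 states the cryptographic facts and analyzes an abstract game with locks. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. Section 4 does not depend on Section 3.

## 2 Cryptographic Tools

### 2.1 Pseudorandom Functions

**Definition 2.1** (pseudorandom functions [GGM86]): *A polynomial-time function $F:\{0,1\}^\lambda\times\{0,1\}^\lambda\to\{0,1\}$ is* pseudorandom *if every probabilistic polynomial-time oracle machine has negligible advantage in distinguishing $F(\kappa,\cdot)$, for a uniform key $\kappa$, from a uniformly random function.*

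Such functions exist if one-way functions do [GGM86, HILL99]. We fix one, and a circuit of NAND gates computing it, with wires $1,\dots,s$ in topological order, where $s=\mathrm{poly}(\lambda)$. Wires $1,\dots,\lambda$ carry the input $x$, wires $\lambda+1,\dots,2\lambda$ carry the key, and wire $s$ is the output.

We assume that each of the first $2\lambda$ wires has a path to the output, and that no two gates have the same ordered pair of inputs. The first condition is met by conjoining the output with tautologies, and the second by merging gates. Both steps preserve logarithmic depth.

Throughout, $\lambda$ is a large power of two and $n=\lambda^c$ for a large integer constant $c$. The degree of a polynomial written $\mathrm{poly}(\lambda)$ never depends on $c$. Hence, for any $\delta>0$, we can make these factors $o(n^\delta)$ by the choice of $c$.

### 2.2 The Lock Game

The game has parameters $J,w,d$. Each index $j\in[J]$ has a uniform key $\kappa_j$ and a *lock* $\xi_j$ drawn from an efficiently samplable distribution. All keys and locks are independent, and all indices start *closed*.

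A *test aimed at $j$* is an efficiently computable predicate of the locks of at most $d$ indices, including $j$. For every fixing of the other locks, it must hold with probability at most $1/w$ over $\xi_j$. The player has two kinds of moves:

- It may ask for $F(\kappa_j,x)$, for any $j$ and $x$.
- It may run a test aimed at a closed index. If the test fails, it is told so. If the test succeeds, all indices of the test become *open*, and the player receives their keys and locks.

At the end the player outputs an efficiently computable predictor. Its *score* is the probability that the predictor gives $F(\kappa_j,x)$ on a uniform pair $(j,x)$.

**Lemma 2.1** *Let $w\ge12$ and $1000d\le J\le n^{O(1)}$. Suppose that a probabilistic polynomial-time player never has more than $Q=\lfloor Jw/(2000d)\rfloor$ failed tests. Then its expected score is at most $0.52$ for all large $\lambda$.*

**Proof:** Let $\ell=\lfloor J/(100d)\rfloor$, so that $\ell\ge10$ and $Q\le\ell w/10$. We first bound the probability of $\ell$ successful tests. Fix the keys and the player's coins. If there are $\ell$ successes, the first $\ell$ occupy a set $Z$ of positions among the first $Q+\ell$ tests.

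For a fixed $Z$, consider a modified game. Tests at positions outside $Z$ are declared failed without being evaluated. Tests at positions in $Z$ are evaluated, and the game stops if one of them fails. When a test in $Z$ is reached, only open locks have been inspected. The lock at which the test is aimed is therefore still fresh, and the test succeeds with probability at most $1/w$.

If the first $\ell$ real successes occur exactly at $Z$, the two games agree up to that point. The probability of $\ell$ real successes is thus at most

$$\binom{Q+\ell}{\ell}w^{-\ell}\le\left(\frac{e(Q+\ell)}{\ell w}\right)^{\ell}\le\left(\frac e{10}+\frac e{12}\right)^{\ell}\le2^{-\ell}.$$

Fewer than $\ell$ successes open at most $J/100$ indices. So an independent uniform index $j^*$ is opened with probability at most $0.01+2^{-10}<0.011$.

Now define a distinguisher with oracle $g$. It picks $j^*$, all the locks, and all keys other than $\kappa_{j^*}$. It runs the player, using $g$ in place of $F(\kappa_{j^*},\cdot)$, and rejects at once if $j^*$ is opened. Otherwise it picks a uniform $x$ and accepts if the predictor gives $g(x)$ on $(j^*,x)$.

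If $g$ is pseudorandom, the acceptance probability is at least the expected score minus $0.011$. If $g$ is random, it is at most $1/2+n^{O(1)}2^{-\lambda}$, since $x$ is unlikely to have been asked before. The lemma follows from Definition 2.1. ■

Each lower bound will exhibit a target, determined by the keys and locks, with two properties:

- **(P1)** There are efficiently computable instances $\tau(j,x)$, independent of the keys and locks, whose labels are $F(\kappa_j,x)$.
- **(P2)** A player can answer any membership query exactly, in polynomial time, with at most one failed test.

**Corollary 2.2** *Under the conditions of Lemma 2.1 on $J,w,d$, suppose that a class contains targets satisfying (P1) and (P2). Then every polynomial-time learner for it makes more than $Jw/(2000d)$ queries in the worst case, for all large $\lambda$.*

**Proof:** A player runs the learner on the distribution of $\tau(j,x)$ for uniform $(j,x)$. By (P1), examples need no tests. By (P2), each query costs at most one failed test. The expected score is at least $0.9\cdot0.9>0.52$, so Lemma 2.1 applies. ■

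## 3 Proof of Theorem 1.1

### 3.1 Motivation

An automaton cannot remember the input $x$. A term that evaluates $F(\kappa_j,x)$ must therefore present $j$ and $x$ afresh for each input wire. A learner could exploit this by presenting different values in different places. To hinder it, each wire carries a secret hash of the presented pair, and each gate checks that its two hashes agree.

A state can hold only about $n$ hash values. With a single hash function, about $n$ queries would find a collision, which might then be reused against every key. So each $j$ needs its own hash function. Storing $j$ beside the running hash would divide the states between the two, and their product would again be at most $n$. This is what stops the construction on words.

In a tree the two tasks use different nodes. The index $j$ is spread over the $r$ children of a lookup node, while the running hash waits in another branch. This allows about $n^r$ indices and about $n$ hash values at the same time.

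### 3.2 The Construction

Let $2^B=n/4$ and $J=2^{rB}/(4\lambda^2)$. We identify $\{0,1\}^{rB}$ with the tuples

$$(j,i,p,b)\in[J]\times[2\lambda]\times[\lambda]\times\{0,1\}.$$

Let $w$ be the largest power of two with $2w(4\lambda^2+s)+1\le n/2$, and let $W=\{0,1\}^{\log_2w}$. We abbreviate $f(u,v,0,\dots,0)$ by $\langle u,v\rangle$.

THE LOCKS. The lock $\xi_j$ consists of independent uniform values $u_j[p,b]\in W$, and of masks $y_j[i,p]\in W$. Independently for each $i$, the masks $y_j[i,1],\dots,y_j[i,\lambda]$ are uniform subject to having exclusive-or zero.

ADDRESSES. Every nonempty binary string of length at most $B$ is a state. The constants $0$ and $1$ evaluate to themselves. If $|\alpha|<B$ and $|\beta|=1$, then $\langle\alpha,\beta\rangle$ evaluates to the concatenation $\alpha\beta$.

LOOKUPS. Suppose that $\alpha_1,\dots,\alpha_r$ all have length $B$, and that their concatenation is $(j,i,p,b)$. Then $f(\alpha_1,\dots,\alpha_r)$ evaluates to the state

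$$\big(i,p,p;\ v,\ u_j[p,b]\oplus y_j[i,p]\big).$$

Here $v=b$ if $i=p$, and $v$ is the $p$-th bit of $\kappa_j$ if $i=\lambda+p$. Otherwise $v=0$.

SUMS. For $1\le q<\lambda$ we set

$$\big\langle(i,1,q;v,h),\ (i,q+1,q+1;v',h')\big\rangle\ \mapsto\ (i,1,q+1;\ v\oplus v',\ h\oplus h').$$

The state $(i,1,\lambda;v,h)$ is also written $[i;v,h]$. It says that wire $i$ has value $v$ and hash $h$.

GATES. If gate $t$ has inputs $t'$ and $t''$, we set

$$\big\langle[t';v',h],\ [t'';v'',h]\big\rangle\ \mapsto\ [t;\ \mathrm{NAND}(v',v''),\ h].$$

The two hashes must be equal. All remaining table entries lead to an absorbing dead state. The accepting states are $[s;1,h]$ for $h\in W$.

There are fewer than $n/2$ addresses and at most $2w(4\lambda^2+s)+1$ other states. So the automaton belongs to $\mathcal T_r$.

### 3.3 The Computational Lower Bound

Erasing all values and hashes from the states, and dropping the equality check, leaves an automaton that does not depend on the keys or locks. Call a term *well formed* if this automaton takes it to wire $s$. Terms that are not well formed are rejected by the target.

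A *reading* of a well-formed term is a subterm taken to a wire $i\le2\lambda$. It consists of $\lambda$ lookups $(j_p,i,p,b_p)$, one for each $p$. Its *record* is the sequence $(j_p,b_p)_{p\le\lambda}$, and its hash is

$$\bigoplus_{p=1}^{\lambda}\big(u_{j_p}[p,b_p]\oplus y_{j_p}[i,p]\big).\tag{1}$$

A well-formed term has readings of all $2\lambda$ wires, possibly many of each. They can be listed in polynomial time, even from a DAG. The term is accepted exactly when all readings have the same hash and the gates compute $1$ from their values.

Call the term *plain* if all its readings have one and the same record, of the form $(j,x_p)_{p\le\lambda}$. Let $\tau(j,x)$ be this term. In it the masks cancel from (1), all hashes agree, and the wires carry $x$ and $\kappa_j$. This proves (P1).

As a DAG, $\tau(j,x)$ has $\mathrm{poly}(\lambda)\cdot\log n\le n$ nodes. If the circuit has logarithmic depth, the same bound holds for the tree. This is the only difference between Items 2 and 3.

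**Lemma 3.1** *Suppose that a well-formed term is not plain, and that $j$ occurs in one of its records. Then one can efficiently find two readings whose hashes are equal with probability $1/w$ over $\xi_j$, for every fixing of the other locks.*

**Proof:** We find two readings whose hashes have a uniformly distributed exclusive-or.

Suppose first that some reading, of wire $i$, uses $j$ on a nonempty proper subset $P$ of the positions. Pair it with any reading of a different wire. The value $\bigoplus_{p\in P}y_j[i,p]$ is uniform, and is independent of all other summands in the two hashes.

Otherwise each reading uses $j$ everywhere or nowhere. If both kinds occur, take one of each. The contribution of $\xi_j$ is $\bigoplus_pu_j[p,b_p]$, which is uniform.

In the remaining case all readings use $j$ everywhere. Since the term is not plain, two records differ in some bit $b_p$. The exclusive-or of their hashes contains $u_j[p,0]\oplus u_j[p,1]$, which is uniform and independent of the other summands. ■

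**Lemma 3.2** *The construction satisfies (P2) with $d=2\lambda$.*

**Proof:** A query that is not well formed is answered $0$. A plain query is answered by asking for $F(\kappa_j,x)$.

For any other query, repeat the following while a closed index $j$ occurs in a record. Test whether the two readings given by Lemma 3.1 have equal hashes. This is a test aimed at $j$, and it involves at most $2\lambda$ indices. If it fails, answer $0$, which is correct. If it succeeds, $j$ becomes open and we continue.

Once no closed index occurs, the player knows every table entry that the query uses, and evaluates it. ■

By Corollary 2.2, a polynomial-time learner makes more than

$$\frac{Jw}{4000\lambda}\ \ge\ \frac{n^{r+1}}{\mathrm{poly}(\lambda)}$$

queries. Items 2 and 3 follow.

### 3.4 The Remaining Bounds

INFORMATION THEORETIC BOUNDS. Occam's Razor [BEHW87] states that, for constant error and confidence, it suffices to output a member of a finite class $H$ that is consistent with $O(\log|H|)$ examples. There are $2^{O(n^r\log n)}$ automata with at most $n+1$ states, which gives the upper bound.

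Using the address states and two more, an automaton can label the $(n/4)^r$ lookup terms arbitrarily while rejecting all other terms. Under the uniform distribution on the lookup terms, a random labeling can be learned only by seeing a constant fraction of it. This gives the lower bound.

COMPUTATIONAL UPPER BOUND. We use the observation-table method of [Ang87, Sak90, DH07].

**Lemma 3.3** *Given a labeled sample, a consistent automaton with at most $n+1$ states can be found in polynomial time with $O(n^{r+1})$ queries.*

**Proof:** A *context* is a term with a single hole. Keep a set $E$ of contexts, initially containing just the hole, and a set $R$ of terms, initially empty. The *row* of a term $u$ is the list of labels of $C[u]$ for $C\in E$. Members of $R$ will have distinct rows, so $|R|\le n$.

The hypothesis has the members of $R$ and a dead state as its states. Each constant, and each $f(u_1,\dots,u_r)$ with all $u_i\in R$, is sent to the member of $R$ with the same row. If there is no such member, it is sent to the dead state. A member of $R$ is accepting if the target accepts it.

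Suppose that the hypothesis errs on an example. Query the rows of all subterms of that example. If one of these rows is not represented in $R$, add its subterm to $R$.

Otherwise, write $\bar u$ for the member of $R$ with the same row as $u$. Because of the error, some subterm $u$ is not evaluated to $\bar u$. A minimal such subterm has the form $f(u_1,\dots,u_r)$, and some $C\in E$ separates it from $f(\bar u_1,\dots,\bar u_r)$. Replacing the children one at a time, we find an $i$ and a context that separates $u_i$ from $\bar u_i$. Add this context to $E$ and $u_i$ to $R$. The rows of $R$ remain distinct.

Each round enlarges $R$, so there are at most $n$ rounds and $|E|\le n+1$. Members of $R$ have at most $n$ nodes, so contexts have $O(n^2)$ nodes. With answers stored, the table costs $O(n^r\cdot n)$ queries in total. Each round costs another $O(n^2)$. Since $r\ge2$, the total is $O(n^{r+1})$. ■

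Applying Lemma 3.3 to $O(n^r\log n)$ examples completes the proof of Theorem 1.1.

## 4 Proof of Theorem 1.2

Write $\mathrm{cl}(A)$ for the closure of $A$ under forward chaining in the target, treating $\bot$ as a last variable. The clause $A\to v$ is entailed exactly when $\mathrm{cl}(A)$ contains $v$ or $\bot$. Call $A$ *consistent* if $\bot\notin\mathrm{cl}(A)$. The bound on ITQC follows from Occam's Razor, since $\log|\mathcal H_r|=O(n^r\log^2n)$.

### 4.1 The Computational Lower Bound

Forward chaining evaluates circuits, but an entailment query can read any wire. We therefore keep $w$ copies of the circuit. The lock $\xi_j$ is a uniform element of $[w]$, and names the copy used by key $j$.

THE VARIABLES. There is a complementary pair of *selector* variables for each of the $\log_2J$ bits of $j$, and a pair of *input* variables $X_{i,0},X_{i,1}$ for each bit of $x$. Let $\mathrm{sel}(j)$ and $\mathrm{in}(x)$ be the sets that encode $j$ and $x$. For each $g\in[w]$, *group* $g$ consists of $\mathrm{on}_g$, variables $Y_{g,t,b}$ for $t\in[s]$ and $b\in\{0,1\}$, and $\mathrm{flag}_g$. There is one more variable, $\mathrm{out}$. We order the variables as listed, with wires in increasing order of $t$.

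THE CLAUSES.

1. For each $j$, with $g=\xi_j$: the clause $\mathrm{sel}(j)\to\mathrm{on}_g$, and for each $i\le\lambda$ the clause $\mathrm{sel}(j)\to Y_{g,\lambda+i,b}$, where $b$ is the $i$-th bit of $\kappa_j$.
2. For all $g$, $i\le\lambda$ and $b$: $\{\mathrm{on}_g,X_{i,b}\}\to Y_{g,i,b}$.
3. For all $g,b',b''$ and each gate $t$ with inputs $t',t''$: $\{Y_{g,t',b'},Y_{g,t'',b''}\}\to Y_{g,t,\mathrm{NAND}(b',b'')}$.
4. For all $g$: $Y_{g,s,1}\to\mathrm{out}$, and $z\to\mathrm{flag}_g$ for each variable $z\neq\mathrm{flag}_g$ of group $g$.
5. Any two distinct flags imply $\bot$, and so does each complementary pair of selector or input variables.

Only the clauses of type 1 are secret. The theory is ordered. It has $O(ws+\log J)$ variables and $O(J\lambda+w^2+ws)$ clauses, and its bodies have size at most $\log_2J$. So it belongs to $\mathcal H_r$ for suitable $w=n/\mathrm{poly}(\lambda)$ and a power of two $J=n^r/\mathrm{poly}(\lambda)$.

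Property (P1) holds with $\tau(j,x)$ the clause $\mathrm{sel}(j)\cup\mathrm{in}(x)\to\mathrm{out}$.

**Lemma 4.1** *The construction satisfies (P2) with $d=1$.*

**Proof:** Consider a query $A\to v$. If $A$ contains a complementary pair of selector or input variables, the answer is $1$. Otherwise $A$ contains $\mathrm{sel}(j)$ for at most one $j$. If there is no such $j$, or if $j$ is open, the player knows every clause that can fire and computes the answer. It does the same if a test below succeeds. So let $j$ be closed.

Suppose that $A$ meets some group $g$. Test whether $\xi_j=g$. If not, two distinct flags are derived, and the answer is $1$.

Suppose that $A$ meets no group. Then only $\mathrm{out}$ and variables of group $\xi_j$ can be derived. There are three cases.

- If $v$ lies in a group $g$, test whether $\xi_j=g$. If not, the answer is $0$.
- If $v=\mathrm{out}$, the answer is $F(\kappa_j,x)$ when $A$ contains some $\mathrm{in}(x)$. Otherwise it is $0$, because each gate needs both of its inputs and each input has a path to the output.
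- For any other $v$, the answer is $1$ exactly when $v\in A$. ■

Corollary 2.2 gives a lower bound of $Jw/2000=n^{r+1}/\mathrm{poly}(\lambda)$ queries.

### 4.2 The Computational Upper Bound

Polynomial learnability is due to Frazier and Pitt [FP93]; see also [Ari97] for acyclic theories. We need the following count of queries. Subscripts such as $Z_{<a}$ restrict a set to the indicated variables.

**Lemma 4.2** *Given a labeled sample, a member of $\mathcal H_r$ that agrees with it can be found in polynomial time with $O(n^{r+1}\log n)$ queries.*

**Proof:** Start with the empty theory $H$, and let $\mathrm{cl}_H$ denote its closure operator. We add only clauses $K\to u$ with $u\in\mathrm{cl}(K)$. So $H$ can err only on a positive example $A\to v$. In that case $Z=\mathrm{cl}_H(A)$ is a model of $H$, but $\mathrm{cl}(Z)\ne Z$. The closure of a consistent set can be computed with $n$ queries.

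*Case 1: $Z$ is consistent.* Find the least $u\in\mathrm{cl}(Z)\setminus Z$. Scan $Z_{<u}$ in increasing order, deleting a variable whenever the remaining set still entails $u$. Let $K$ be the final set, and add $K\to u$ to $H$.

Some target clause $D\to u$ has $D\subseteq\mathrm{cl}(K)$, and the minimality of $u$ gives $D\subseteq Z$. We claim that $K\subseteq D$. Suppose that $a\in K\setminus D$. Since the theory is ordered, $D_{<a}\subseteq\mathrm{cl}(K_{<a})$. All of $D_{>a}$ was still present when $a$ was scanned. So $a$ would have been deleted, a contradiction.

*Case 2: $Z$ is inconsistent.* Scan $Z$ in increasing order, deleting a variable whenever the remaining set is still inconsistent. Let $K$ collect the retained variables. Each time a variable $a$ is retained, the set $U_a=K_{<a}\cup Z_{>a}$ is consistent, and we compute its closure. If $\mathrm{cl}(U_a)\ne\mathrm{cl}_H(U_a)$, stop and apply Case 1 to $\mathrm{cl}_H(U_a)$. If the scan ends without stopping, add $K\to\bot$ to $H$.

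For the analysis, let $K$ be the result of the complete scan, even if the algorithm stopped early. In forward chaining from $K$, let $D\to u$ be the first clause to fire with its head outside $Z$. It exists because $\bot\notin Z$, and $D\subseteq Z\cap\mathrm{cl}(K)$.

If $a\in K\setminus D$, then $D\subseteq\mathrm{cl}(U_a)$ as in Case 1. Hence $u\in\mathrm{cl}(U_a)$, whereas $\mathrm{cl}_H(U_a)\subseteq Z$. So the algorithm stops at the first such $a$, if not earlier. It therefore computes at most $|D|+1$ closures, and if it never stops then $K\subseteq D$.

In either case the added clause is ordered, and its body lies inside the body of a target clause. It entails that target clause, which $H$ did not entail before, since a model of $H$ violated it. So there are at most $n^r$ rounds, each with $O(n\log n)$ queries, and $H$ stays in $\mathcal H_r$. ■

Applying Lemma 4.2 to $O(n^r\log^2n)$ examples completes the proof of Theorem 1.2.

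## 5 Proof of Theorem 1.3

Occam's Razor gives the bound on ITQC. An intersection of $k$ automata is an automaton with at most $n^k$ states, so Item 1 of Theorem 1.1 gives the bound $O(n^{3k})$ on CQC.

For the lower bound, take $k$ copies of the automaton of Section 3.2 with $r=2$, using the same keys and independent locks. Regard the $k$ locks of an index as a single lock. Property (P1) is unchanged.

In the proof of Lemma 3.2, test whether the two chosen readings have equal hashes in all $k$ automata. If not, one of the automata rejects, and so does the intersection. By Lemma 3.1 and independence, the test succeeds with probability $w^{-k}$. Thus (P2) holds with $w^k$ in place of $w$, and Corollary 2.2 gives a lower bound of

$$\frac{Jw^k}{4000\lambda}\ \ge\ \frac{n^{k+2}}{\mathrm{poly}(\lambda)}$$

queries. ■
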